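# Regret and detection delay: a short proof via a quadratic drift inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cao, Xie, Xie and Xu bound the expected sample size of a likelihood ratio test with non-anticipating estimators by (threshold + expected regret)/(Kullback–Leibler divergence) + $O(1)$. We give a short proof of a non-asymptotic version, valid for all estimators in all exponential families. It uses only Wald's identity and a one-step inequality for a square. The remainder is $O(1)$ for online mirror descent with the usual step sizes, and for arbitrary estimators in Gaussian mean or finite models. In complete generality the published $O(1)$ is false, even under logarithmic regret, and our remainder has the right order. The nearly second-order optimality of the associated change-point procedures follows under its original hypothesis.

**Keywords:** sequential tests; change-point detection; regret; overshoot

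## 1. Introduction

A sequential detector watches a stream of data and must react soon after its distribution changes, while rarely raising a false alarm. We consider a known pre-change parameter $\theta_0$ and an unknown post-change parameter $\theta$. A convenient statistic is the likelihood ratio in which $\theta$ is replaced, at each step, by an estimate computed from earlier samples.

Cao, Xie, Xie and Xu [1] obtain these estimates by online convex optimization (OCO). Let $\tau(b)$ be the time at which the log-likelihood ratio reaches $b$, and let $\mathcal R_t$ be the regret. Their main result, [1, Theorem 1], asserts that

$$
\mathbb E[\tau(b)]\le \frac{b+\mathbb E[\mathcal R_{\tau(b)}]}{I(\theta,\theta_0)}+O(1),\qquad b\to\infty . \tag{1}
$$

### 1.1. Motivation: the overshoot

Wald's identity reduces (1) to a bound on the expected overshoot of the statistic over $b$. The difficulty is that the increments are dependent and may have negative drift.

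The argument in [1] uses two decompositions, moment bounds for two martingales, $1$-quick convergence and a last-exit time. It also invokes logarithmic regret and a bounded log-partition function, which the statement does not assume. It arrives at a first-order estimate of $\tau(b)$, which does not control the overshoot. We bound the overshoot directly and need none of these ingredients.

### 1.2. Contributions

First, we prove (1) for every sequence of estimators, with an explicit remainder (Theorem 1). The remainder is logarithmic in the expected number of rounds with insufficient drift. The complete proof is Appendix A.1. Corollary 2 gives (1) exactly as stated for the Gaussian, Gamma, Bernoulli and bounded models of [1], with the algorithm analysed there.

Second, we show that some qualification of (1) is unavoidable. It fails for an algorithm and a family that satisfy both extra assumptions just mentioned (Theorem 3).

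Third, the same two lemmas give the nearly second-order optimality of the change-point procedures, [1, Corollary 3], with no further condition on the algorithm (Theorem 2).

### 1.3. Literature and related work

The reduction through Wald's identity goes back to Robbins and Siegmund [2]. The closest predecessor of (1) is Theorem 3 of Lorden and Pollak [3], for the Gamma shape parameter. Its proof is a sketch that leaves the overshoot to standard estimates. For tests by betting, [4] derives first-order bounds from pathwise regret.

Overshoots are usually bounded in one of two ways. Wald [5] uses a bound on the mean excess of an increment over every level. This is an explicit assumption in the recent work of Halme, Poor and Koivunen [6], and a constant overshoot bound for Gaussian data appears in [7]. We use Wald's argument in Corollary 2(b). Lorden's inequality [8] needs only a second moment, but concerns i.i.d. increments. Xie, Moustakides and Xie [9] treat the finite-range dependence produced by sliding windows.

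Our Lemma 2 requires neither a mean excess bound nor a restriction on dependence. It combines Lorden's idea of playing a square against a linear term with the exponential test functions of drift analysis [10].

The passage from tests to change-point procedures follows Lorden [11]. The restart and lower-bound arguments follow Lai [12], and the mirror descent recursion is of the standard kind found in [13]. We include proofs of all three.

## 2. Preliminaries

### 2.1. Exponential family

Let $f_u(x)=\exp\{u^\top\phi(x)-\Phi(u)\}$ be the densities of a minimal exponential family with respect to a measure $H$, where $u\in\Theta=\{\Phi<\infty\}$. Write $I(u,v)$ for the Kullback–Leibler divergence and $B_\Phi(u,v)=I(v,u)$ for the Bregman divergence of $\Phi$.

The true parameter $\theta\neq\theta_0$ is an interior point of $\Theta$, as the use of $\nabla\Phi(\theta)$ in [1] presupposes. Put $I=I(\theta,\theta_0)$. Under $\mathbb P$, the samples $X_1,X_2,\dots$ are i.i.d. with density $f_\theta$. Let $\mathcal F_t=\sigma(X_1,\dots,X_t)$ and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. Implicit constants may depend on the model and the algorithm, but never on the threshold.

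### 2.2. One-sided sequential hypothesis test

Estimators $\hat\theta_t\in\Theta$ are *non-anticipating* if $\hat\theta_t$ is $\mathcal F_t$-measurable. For $b>0$ define

$$
Y_t=\log\frac{f_{\hat\theta_{t-1}}(X_t)}{f_{\theta_0}(X_t)},\qquad L_t=\sum_{i\le t}Y_i,\qquad \tau=\tau(b)=\inf\{t\ge1:L_t\ge b\}.
$$

Let $S_t$ be the same sum as $L_t$, with $\theta$ in place of each estimator. The drift in round $t$ is

$$
\mathbb E_{t-1}[Y_t]=I-I(\theta,\hat\theta_{t-1}). \tag{2}
$$

### 2.3. Sequential change-point detection

Let $\Lambda_{k,t}$ be the likelihood ratio obtained by running the same algorithm afresh on $X_k,\dots,X_t$. The adaptive CUSUM and Shiryaev–Roberts procedures are

$$
T_{\rm ACM}=\inf\Big\{t:\max_{k\le t}\Lambda_{k,t}>e^b\Big\},\qquad T_{\rm ASR}=\inf\Big\{t:\sum_{k\le t}\Lambda_{k,t}>e^b\Big\}.
$$

Under $\mathbb P_{\theta,\nu}$ the density changes from $f_{\theta_0}$ to $f_\theta$ after time $\nu$. Under $\mathbb P_\infty$ it never changes. The delay of a stopping time $T$ is $\mathrm{CADD}(T)=\sup_{\nu\ge0}\mathbb E_{\theta,\nu}[T-\nu\mid T>\nu]$.

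### 2.4. Online convex optimization algorithms

With losses $\ell_t(u)=-\log f_u(X_t)$, the regret is

$$
\mathcal R_t=\sum_{i\le t}\ell_i(\hat\theta_{i-1})-\inf_{u\in\Theta}\sum_{i\le t}\ell_i(u)\ \ge\ S_t-L_t. \tag{3}
$$

On $\{\tau=\infty\}$, (3) forces $\mathcal R_t\to\infty$ almost surely, so we set $\mathcal R_\tau=\infty$ there.

Online mirror descent (OMD) starts at $\hat\theta_0=\theta_0$ and sets

$$
\hat\theta_t=\arg\min_{u\in\Gamma}\big\{\eta_t\,u^\top\nabla\ell_t(\hat\theta_{t-1})+B_\Phi(u,\hat\theta_{t-1})\big\}. \tag{4}
$$

As in [1], $\Gamma$ is a closed convex set on which all eigenvalues of $\nabla^2\Phi$ are at least some $\sigma>0$. We also allow the *unprojected* version with $\eta_t=1/t$, in which $\nabla\Phi(\hat\theta_t)=t^{-1}\sum_{i\le t}\phi(X_i)$, whenever it is well defined.

## 3. Delay bounds and nearly second-order optimality

### 3.1. One-sided sequential hypothesis test

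Fix $\delta>0$. Call round $t$ *slow* if its drift (2) is less than $\delta$. Let $Q_t$ count the slow rounds up to time $t$.

**Theorem 1** (Upper bound for the expected sample size). *There is a constant $c$, depending only on the family, $\theta$, $\theta_0$ and $\delta$, such that for all non-anticipating estimators and all $b>0$,*

$$
\mathbb E[\tau]\le\frac{b+\mathbb E[\mathcal R_\tau]+c\log(2+\mathbb E[Q_\tau])}{I}.
$$

*In particular, (1) holds whenever $\mathbb E[Q_\infty]<\infty$ for some $\delta>0$.*

The theorem is Wald's identity combined with the following two lemmas.

**Lemma 1** (Regret). *If $N\le T$ are stopping times, with $N$ bounded and $T$ almost surely finite, then $\mathbb E[S_N-L_N]\le\mathbb E[\mathcal R_T]$.*

**Lemma 2** (Overshoot). *For $N=\tau\wedge n$, we have $\mathbb E[(L_N-b)^+]\le c\log(2+\mathbb E[Q_N])$.*

The idea behind Lemma 2 is that, for small $s$ and large $A$, the square $(e^{s(L_t-b)}-A)^2$ can increase in mean only in slow rounds, and then only by a constant.

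Slow rounds also cost regret, so the remainder can be expressed through the regret alone.

**Corollary 1.** *For all non-anticipating estimators and all $b>0$,*

$$
\mathbb E[\tau]\le \frac{b+\mathbb E[\mathcal R_\tau]}{I}+c'\log(2+\mathbb E[\mathcal R_\tau]),
$$

*where $c'$ depends only on the family, $\theta$ and $\theta_0$.*

### 3.2. Sequential change-point detection

Both procedures stop no later than a one-sided test with threshold $b'>b$ started just after the change. Every bound on $\mathbb E[\tau(b')]$ is therefore a bound on their CADD. Using restarts as well, we obtain the optimality result.

**Theorem 2** (Nearly second-order optimality). *Assume $\mathbb E[\mathcal R_n]=O(\log n)$, and let $b=\log\gamma$. Then each $T\in\{T_{\rm ACM},T_{\rm ASR}\}$ satisfies $\mathbb E_\infty[T]\ge\gamma$ and, as $\gamma\to\infty$,*

$$
\mathrm{CADD}(T)-\inf_{T':\,\mathbb E_\infty[T']\ge\gamma}\mathrm{CADD}(T')=O(\log\log\gamma).
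$$

### 3.3. Example: constant remainder for specific cases

**Corollary 2.** *Inequality (1) holds in each of the following cases.*

*(a) The family is arbitrary, and the estimators come either from unprojected OMD or from (4) under these conditions:*

- *$\kappa/t\le\eta_t\le1$ and $\eta_t=O(t^{-a})$ for some $\kappa,a>0$;*
- *$\min_{u\in\Gamma}I(\theta,u)<I$, which is automatic if $\theta\in\Gamma$.*

*(b) The estimators are arbitrary, and either the family is $\mathcal N(u,I_d)$ or the increments $Y_t$ are bounded above by a constant.*

The increments are bounded above on any finite sample space. They are also bounded when $\phi$ is bounded and the estimators lie in $\Gamma$. Indeed, $\Gamma$ is then compact, because $\sigma\|u-v\|\le\|\nabla\Phi(u)-\nabla\Phi(v)\|\le2\sup\|\phi\|$ on $\Gamma$.

## 4. A counterexample

An algorithm can spend a little regret to hold the statistic below the threshold until a very large sample arrives. This breaks (1).

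**Theorem 3** (The remainder cannot be dropped). *There are a one-parameter family with $\Phi$ bounded on $\Theta$ and an online algorithm with values in $[-1,1]$ such that the following holds. For every true parameter in $[-1,1]$, the expected regret is $O(\log n)$. Yet for $\theta_0=0$, $\theta=1$, some $c_0>0$ and some thresholds $b_k\to\infty$,*

$$
\infty>\mathbb E[\tau(b_k)]\ge\frac{b_k+\mathbb E[\mathcal R_{\tau(b_k)}]}{I}+c_0\log\log b_k .
$$

The algorithm does not depend on the threshold, and it agrees with OMD in all but $4\log n$ of the first $n$ rounds. It has $\mathbb E[Q_\tau]=O(\log b)$, so the remainder in Theorem 1 is attained up to a constant factor.

## 5. Conclusion

The link between regret and detection delay rests on Wald's identity and one drift inequality. The bound of [1] holds as stated for its mirror descent schemes under the conditions of Corollary 2. For arbitrary algorithms it needs a logarithmic correction, which does not affect nearly second-order optimality in change-point detection.

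## Appendix A. Proofs

### A.1. The main theorem

**Proof of Lemma 1.** The likelihood ratio $M_t=e^{L_t-S_t}$ is a positive martingale, so $\mathbb E[M_T/M_N]\le1$. By (3),

$$
S_N-L_N=S_T-L_T+\log\frac{M_T}{M_N}\le\mathcal R_T+\frac{M_T}{M_N}-1 .
$$

Take expectations. They exist in $(-\infty,\infty]$ because $\mathcal R_t\ge S_t-L_t\ge1-M_t$. ∎

**Proof of Lemma 2.** Choose $s\in(0,1/4]$ with $\theta+4s(\theta-\theta_0)\in\Theta$, so that $K=\mathbb E[(f_\theta/f_{\theta_0})^{4s}]^{1/2}$ is finite. For every $u\in\Theta$, the Cauchy–Schwarz and Jensen inequalities give

$$
\mathbb E[(f_u/f_{\theta_0})^{2s}]\le K\,\mathbb E[(f_u/f_\theta)^{4s}]^{1/2}\le K .
$$

Thus $\mathbb E_{t-1}[e^{2sY_t}]\le K$. Also, $\mathbb E_{t-1}[e^{sY_t}-1]$ is always at least $-1$, and it is at least $s\delta$ unless round $t$ is slow.

Put $V_t=e^{s(L_t-b)}$ and $A=K/(2s\delta)$. On $\{t\le N\}$ we have $V_{t-1}\le1$, so

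$$
\begin{aligned}
\mathbb E_{t-1}[(V_t-A)^2]-(V_{t-1}-A)^2
&=V_{t-1}^2\,\mathbb E_{t-1}[e^{2sY_t}-1]-2AV_{t-1}\,\mathbb E_{t-1}[e^{sY_t}-1]\\
&\le V_{t-1}\big(K-2A\,\mathbb E_{t-1}[e^{sY_t}-1]\big)\\
&\le(K+2A)\,\mathbf 1\{t\text{ is slow}\}.
\end{aligned}
$$

Summing over $t\le N$ gives $\mathbb E[(V_N-A)^2]\le(1+A)^2+(K+2A)\mathbb E[Q_N]$. Since $s(L_N-b)^+\le\log(1+V_N)$, Jensen's inequality yields

$$
\mathbb E[(L_N-b)^+]\le\frac1s\log\Big(1+A+\sqrt{(1+A)^2+(K+2A)\mathbb E[Q_N]}\Big)\le c\log(2+\mathbb E[Q_N]).\qquad∎
$$

**Proof of Theorem 1.** We may assume $\tau<\infty$ almost surely, since otherwise $\mathbb E[\mathcal R_\tau]=\infty$. For $N=\tau\wedge n$, Wald's identity gives

$$
I\,\mathbb E[N]=\mathbb E[S_N]\le b+\mathbb E[S_N-L_N]+\mathbb E[(L_N-b)^+]. \tag{5}
$$

Apply Lemma 1 with $T=\tau$ and Lemma 2, and let $n\to\infty$. ∎

### A.2. Consequences

From here on, $C$ denotes a constant that may change from line to line.

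**Proof of Corollary 1.** Again assume $\tau<\infty$ almost surely. Take $\delta=I/2$ and $N=\tau\wedge n$. By (2) and Lemma 1,

$$
\tfrac I2\,\mathbb E[Q_N]\le\mathbb E\sum_{t\le N}I(\theta,\hat\theta_{t-1})=\mathbb E[S_N-L_N]\le\mathbb E[\mathcal R_\tau].
$$

Let $n\to\infty$ and substitute in Theorem 1. ∎

**Proof of Theorem 2.** *Run length.* The process $\sum_{k\le t}\Lambda_{k,t}-t$ is a mean-zero $\mathbb P_\infty$-martingale. Hence $e^b\,\mathbb P_\infty(T_{\rm ASR}\le t)\le\mathbb E_\infty[T_{\rm ASR}]$ for all $t$. It follows that $\mathbb E_\infty[T_{\rm ACM}]\ge\mathbb E_\infty[T_{\rm ASR}]\ge\gamma$.

*Upper bound.* Let $n=\lceil b^2\rceil$, $\tau=\tau(b+1)$ and $N=\tau\wedge n$. In (5), use Lemma 1 with $T=n$ and Lemma 2 with $Q_N\le n$. This gives $\mathbb E[N]\le b/I+O(\log b)$, and so $\mathbb P(\tau>n)\le\mathbb E[N]/n=O(1/b)$.

Start the test at time $\nu+1$, and restart it whenever it has used $n$ samples without stopping. The attempts are i.i.d. and independent of $\mathcal F_\nu$. Both procedures have stopped by the first success. Their CADD is therefore at most

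$$
\mathbb E[N]/\mathbb P(\tau\le n)\le b/I+O(\log b).
$$

*Lower bound.* Let $\mathbb E_\infty[T']\ge\gamma>2n$ and $D=\mathrm{CADD}(T')<\infty$. Some $\nu$ satisfies $\mathbb P_\infty(T'\le\nu+n\mid T'>\nu)\le2n/\gamma$. Otherwise $\mathbb P_\infty(T'>jn)\le(1-2n/\gamma)^j$ for all $j$, which would give $\mathbb E_\infty[T']\le\gamma/2$.

Condition on $T'>\nu$. By Wald's identity, the divergence of $\mathbb P_{\theta,\nu}$ from $\mathbb P_\infty$ on the data up to time $T'\wedge(\nu+n)$ is at most $ID$. The event $\{T'\le\nu+n\}$ has probability at least $1-D/n$ under the first measure and at most $2n/\gamma$ under the second. The data-processing inequality gives

$$
ID\ge(1-D/n)\log\frac{\gamma}{2n}-\log2 .
$$

Thus $D(I+b/n)\ge b-\log(4n)$, and $D\ge b/I-O(\log b)$. ∎

**Proof of Corollary 2.** (a) Let $\theta^*$ minimize $I(\theta,\cdot)$ over $\Gamma$, with $\theta^*=\theta$ in the unprojected case. Take $\delta=(I-I(\theta,\theta^*))/2$. Round $t+1$ is not slow when $\hat\theta_t$ is near $\theta^*$. By Theorem 1, it suffices to show that $\sum_t\mathbb P(\|\hat\theta_t-\theta^*\|>r)<\infty$ for each $r>0$. In the unprojected case this holds because a sample mean has fourth central moment $O(t^{-2})$.

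For (4), put $D_t=B_\Phi(\theta^*,\hat\theta_t)$ and $\epsilon_t=\phi(X_t)-\nabla\Phi(\theta^*)$. Strong convexity gives $\|\hat\theta_t-\theta^*\|^2\le2D_t/\sigma$ for $t\ge1$. Up to a constant, the objective in (4) is

$$
F(u)=\eta_t\ell_t(u)+(1-\eta_t)B_\Phi(u,\hat\theta_{t-1}).
$$

Since $F-\Phi$ is affine, optimality of $\hat\theta_t$ gives $D_t\le F(\theta^*)-F(\hat\theta_t)$, that is,

$$
D_t+\eta_tB_\Phi(\hat\theta_t,\theta^*)\le(1-\eta_t)\big[D_{t-1}-B_\Phi(\hat\theta_t,\hat\theta_{t-1})\big]+\eta_t\epsilon_t^\top(\hat\theta_t-\theta^*).
$$

In particular $D_t\le2D_{t-1}+2\|\epsilon_t\|^2/\sigma$, so all moments of $D_t$ are finite. For $t\ge2$ and $\eta_t\le1/2$, use $B_\Phi(\hat\theta_t,\hat\theta_{t-1})\ge\sigma\|\hat\theta_t-\hat\theta_{t-1}\|^2/2$ and complete the square:

$$
D_t+\eta_tB_\Phi(\hat\theta_t,\theta^*)\le(1-\eta_t)D_{t-1}+\eta_t\zeta_t+\eta_t^2\|\epsilon_t\|^2/\sigma, \tag{6}
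$$

where $\zeta_t=\epsilon_t^\top(\hat\theta_{t-1}-\theta^*)$. Here $|\zeta_t|\le C\|\epsilon_t\|D_{t-1}^{1/2}$, and $\mathbb E_{t-1}[\zeta_t]\le0$ by optimality of $\theta^*$.

Drop the second term on the left of (6) and raise both sides to an integer power $p$. For large $t$, expanding and then applying Young's inequality gives

$$
\mathbb E_{t-1}[D_t^p]\le(1-\eta_t)^pD_{t-1}^p+C\sum_{j=2}^{2p}\eta_t^jD_{t-1}^{p-j/2}\le\big(1-(p-1)\eta_t\big)D_{t-1}^p+C\eta_t^{p+1}.
$$

Choose $p$ with $(p-1)\kappa\ge3$ and $(p+1)a\ge3$. Then $\mathbb E[D_t^p]\le(1-3/t)\mathbb E[D_{t-1}^p]+Ct^{-3}$, so $\mathbb E[D_t^p]=O(t^{-2})$ by induction. Markov's inequality finishes the proof.

(b) Suppose that $\mathbb E_{t-1}[(Y_t-r)^+]\le C\,\mathbb P(Y_t\ge r\mid\mathcal F_{t-1})$ for all $t$ and all $r>0$. Taking $r=b-L_{t-1}$ on $\{\tau\ge t\}$ and summing gives

$$
\mathbb E[(L_N-b)^+]\le C\sum_t\mathbb P(\tau=t)\le C .
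$$

Then (5) and Lemma 1 give (1).

The supposition clearly holds if $Y_t\le C$. In the Gaussian case, $Y_t$ is conditionally normal with standard deviation $v=\|\hat\theta_{t-1}-\theta_0\|$ and mean at most $v\|\theta-\theta_0\|-v^2/2$. The standard normal mean excess $g(z)=\mathbb E[Z-z\mid Z\ge z]$ is decreasing, and $g(z)\le1/z$ for $z>0$. So we may take $C=\sup_{v>0}v\,g(v/2-\|\theta-\theta_0\|)<\infty$. ∎

### A.3. The counterexample

**Proof of Theorem 3.** *The family.* Let $\phi(x)=x$, and let $H$ be the probability measure on $\{0,1!,2!,\dots\}$ with $H(\{x\})\propto e^{-21x/20}/(1+x)$. Then $\Theta=(-\infty,21/20]$, $\Phi$ is bounded on $\Theta$, and $\Phi(0)=0$. With $\theta=1$, put

$$
q_k=\mathbb P(X_1\ge k!),\qquad m_k=\lceil1/q_k\rceil,\qquad b_k=e^{m_k},\qquad a_k=b_k-k!/2 .
$$

Then $\log\log b_k=\log m_k\sim k!/20$. We use only indices $k$ so large that $m_{k+1}\ge2m_k$ and $0<a_k<b_k<a_{k+1}$.

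*The algorithm.* Run OMD with $\Gamma=[-1,1]$ and $\eta_t=1/t$ in the background, and use its iterate with one exception. In round $t$, let $k$ be the largest index, if any, with $\tau(a_k)<t$. If $\sqrt{b_k}\le t\le\tau(a_k)+m_k$, use $\hat\theta_{t-1}=1$ when $L_{t-1}\le a_k$ and $\hat\theta_{t-1}=-1$ otherwise.

Among the first $n$ rounds, at most $\sum_{k:\,m_k\le2\log n}m_k\le4\log n$ are exceptional. In every round $|Y_t|\le X_t+C$.

*Step 1: the regret is logarithmic.* Let $\mu=\mathbb E[X_1]$, $U_n=\sum_{t\le n}(X_t-\mu)$ and $W_n=\mathcal R_n-(S_n-L_n)$. Then $W_n=n\Psi(\mu+U_n/n)$, where

$$
\Psi(y)=\sup_{u\in\Theta}\{(u-\theta)y-\Phi(u)+\Phi(\theta)\}.
$$

The function $\Psi$ is $O((y-\mu)^2)$ near $\mu$ and at most $C(1+y)$ on $[0,\infty)$. Hence

$$
0\le W_n\le C\min\{|U_n|,\,U_n^2/n\}, \tag{7}
$$

and $\mathbb E[W_n]\le C$. Multiplying (6) by $t$ and summing shows that the OMD iterates satisfy $\sum_{t\le n}\mathbb E[I(\theta,\hat\theta_t)]=O(\log n)$. Each exceptional round adds at most $C$ to this sum, so $\mathbb E[\mathcal R_n]=O(\log n)$. This step applies to every true parameter in $[-1,1]$.

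*Step 2: reduction to the overshoot.* Take $\delta=I/2$ and $N=\tau\wedge n$. The proof of Corollary 2(a) and Jensen's inequality give $\mathbb E[Q_N]\le C+4\log\mathbb E[N]$. The drift is bounded below, so by Lemma 2,

$$
\delta\,\mathbb E[N]-C\,\mathbb E[Q_N]\le\mathbb E[L_N]\le b+c\log(2+\mathbb E[Q_N]).
$$

Thus $\mathbb E[\tau]=O(b)$.

Since $b\le L_\tau\le|U_\tau|+C\tau$, either $|U_\tau|\ge b/2$ or $\tau\ge b/(2C)$. In both cases (7) gives $W_\tau\le CU_\tau^2/b$. Wald's second identity, $\mathbb E[U_\tau^2]=\mathrm{Var}(X_1)\mathbb E[\tau]$, now gives $\mathbb E[W_\tau]=O(1)$. Therefore

$$
I\,\mathbb E[\tau]-b-\mathbb E[\mathcal R_\tau]=\mathbb E[L_\tau-b]-O(1). \tag{8}
$$

*Step 3: the statistic is held near $a_k$.* Fix a large $k$. Write $x=k!$, $m=m_k$, $q=q_k$, $\rho=\tau(a_k)$ and $X'_j=X_{\rho+j}$. Let $J=\min\{j\ge1:X'_j\ge x\}$. Define $Z_0=L_\rho-a_k$ and

$$
Z_j-Z_{j-1}=\begin{cases}X'_j-\Phi(1),&Z_{j-1}\le0,\\-X'_j-\Phi(-1),&Z_{j-1}>0.\end{cases}
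$$

Each of the following events has probability tending to one as $k\to\infty$.

1. $\rho\ge\sqrt{b_k}$. This follows from $|Y_t|\le X_t+C$ and Markov's inequality.
2. $Z_0\le x/8$. Indeed, Lemma 2 gives $\mathbb E[Z_0]\le c\log(C+2m_{k-1})=o(x)$.
3. $\sum_{i<l\le j}(\Phi(1)-X'_l)\le x/8$ for all $0\le i<j\le m$. Since $\mathbb E[e^{\Phi(1)-X_1}]=1$, this fails with probability at most $m^2e^{-x/8}\to0$.

Let $G$ be their intersection. Before time $J$, each step of $Z$ has size at most $(k-1)!+C\le x/8$. So on $G$, each visit to $(-\infty,0]$ or to $(0,\infty)$ starts within $x/8$ of zero. Convexity gives $-\Phi(-1)\le\Phi(1)$, so by the third event $Z$ moves at most $x/8$ further from zero during either kind of visit, up to time $m$.

Hence, on $G$, we have $|Z_j|\le x/4$ for $j<J\wedge m$, and $L_{\rho+j}=a_k+Z_j$ for $j\le J\wedge m$. If also $J\le m$ and $Z_{J-1}\le0$, then $\tau(b_k)=\rho+J$ and the overshoot is at least $x/4-\Phi(1)$.

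*Step 4: this has probability bounded below.* Let

$$
p_+=\mathbb P(J\le m,\ Z_{J-1}\le0),\qquad p_-=\mathbb P(J\le m,\ Z_{J-1}>0).
$$

Then $p_++p_-=1-(1-q)^m\to1-1/e$. The expected numbers of steps of the two kinds up to time $J\wedge m$ are $p_+/q$ and $p_-/q$. Their drifts are $I$ and $-\mu-\Phi(-1)\le-I$. Therefore

$$
\mathbb E[q(Z_{J\wedge m}-Z_0)]\le I(p_+-p_-).
$$

The variable inside this expectation is bounded in $L^2$, since its absolute value is at most $q\sum_{j\le m}(X'_j+C)$. It tends to zero in probability, since it is $O(qx)$ on $G\cap\{X'_J=x\}$ and $\mathbb P(X'_J=x)=1-q_{k+1}/q_k\to1$. Its mean therefore tends to zero, and $\liminf p_+\ge(1-1/e)/2$.

By Step 3, $\mathbb E[L_{\tau(b_k)}-b_k]$ is at least a positive multiple of $k!\sim20\log\log b_k$. Together with (8), this proves the theorem. ∎
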